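\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{myrem}{Remark}[section]
\newtheorem{myexa}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof of the Equilibrium Theorem for a Linear-Quadratic Stackelberg Mean Field Game of Backward-Forward Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper revisits the scalar linear-quadratic Stackelberg mean field game of Cong and Shi, in which a backward leader faces $N$ forward followers. Their main theorem asserts that certain decentralized strategies form an $(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium with $\epsilon_1=\epsilon_2=O(N^{-1/2})$. We give a short proof by orthogonality. It uses no centralized game, no matrix Riccati equation and no stability estimate for coupled forward-backward systems. It also gives more: $\epsilon_2=0$ for every $N$, and $\epsilon_1=O(N^{-2})$ for each fixed strategy of the leader. The result holds under the assumptions of Cong and Shi whenever the scalar Riccati equation that defines their strategies is solvable on the whole horizon. Two signs and a missing martingale term in their Hamiltonian system are corrected.

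\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg mean field game, linear-quadratic control, backward stochastic differential equation, orthogonal decomposition, decentralized strategy

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49N80, 91A65

\section{Introduction}

{\it Mean field games} (MFGs) go back to Lasry and Lions \cite{LL} and Huang et al. \cite{HMC}. They replace the interaction among many players by a limiting aggregate, and so produce strategies that need only local information. One must then show that these strategies are almost in equilibrium in the finite game. In the {\it linear-quadratic} (LQ) setting the usual error bound is $O(N^{-1/2})$; see Bensoussan et al. \cite{BSYY}. Huang and Yang \cite{HY} obtained decentralized $O(N^{-1})$-Nash equilibria for a class of LQ games without a leader.

In a Stackelberg game \cite{St}, one player commits to a strategy and the others react to it. Yong \cite{Yong} treated a general LQ stochastic game of this kind. Zheng and Shi \cite{ZS} studied the case where the state solves a {\it backward stochastic differential equation} (BSDE).

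{\it Stackelberg MFGs} combine the two structures. Moon and Ba\c{s}ar \cite{MB} constructed approximate open-loop equilibria in the LQ case, and Si and Wu \cite{SW} allowed a backward leader. Wang \cite{Wang} derived decentralized strategies from the finite game. Cong and Shi \cite{CS} did so for a backward leader whose state and control both enter the followers' dynamics. Their main result, \cite[Theorem 4.1]{CS}, is an $(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium with $\epsilon_1=\epsilon_2=O(N^{-1/2})$. Wang et al. \cite{WXZL} obtained the same rates for cooperative followers, assuming that the leader's {\it forward-backward stochastic differential equation} (FBSDE) is solvable. In other models, and with strategies that depend on $N$, Cong et al. \cite{CSW} found exact decentralized equilibria and Bo et al. \cite{BLWZ} found an $(\epsilon,0)$-Stackelberg equilibrium.

The approximate equilibrium property is usually verified in one of two ways. The fixed-point approach (see \cite{BSYY}, \cite{MB}) bounds the moments of the states under a deviation, and then compares the finite and limiting costs both at the candidate and at the deviation. The direct approach (see \cite{HZ}, \cite{Wang}) starts from the centralized $N$-player game. In \cite{CS} it involves $N$-dependent Riccati equations and their convergence, a nonsymmetric $3\times3$ Riccati equation, and a comparison of two fully coupled six-dimensional FBSDEs.

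In this paper we prove the theorem of \cite{CS} without any of these steps. Under the decentralized strategies, the state of the $i$th follower is the mean field plus a centered process $e_i$. This process is independent of every other player's information, and it does not depend on the leader's control. Hence the leader's cost equals the limiting cost plus a constant, so the two have the same minimizer. Likewise, a deviation of follower $i$ is orthogonal to every $e_j$ with $j\ne i$. The first variation of that follower's cost is therefore $O(N^{-1})$, and completing a square finishes the proof.

Our contributions are the following. They hold under the assumptions (A1)--(A3) of \cite{CS}, together with the condition (A4) that the scalar Riccati equation defining the strategies has a solution on $[0,T]$. The strategies are undefined without (A4). It holds automatically when the mean field weight satisfies $\Gamma\le1$, which is what \cite[Theorem 3.1]{CS} requires for large $N$.

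$\bullet$ We prove \cite[Theorem 4.1]{CS} with the better errors $\epsilon_2=0$ and $\epsilon_1\le C(1+\|u_0\|^2)N^{-2}$, where $u_0$ is the leader's strategy. The Hamiltonian system printed in \cite{CS} needs three corrections, which are listed in Remark \ref{rem:source}.

$\bullet$ We show that the corrected Hamiltonian system is uniquely solvable, with no hypothesis on a matrix Riccati equation.

The individual tools are known. The strategies and the two integrations by parts in Section 3 come from \cite{CS}, and we rederive them in full. Optimizing the leader's limiting cost is the route of \cite{MB}, and the Hilbert space treatment of LQ games is classical \cite{MY}. Splitting states and costs into common and local parts is a standard device in team theory (\cite{AM}, \cite{AfM}), and the deviation from the mean field is also used in \cite{WXZL} to find a feedback gain. Removing the other players' noise by conditioning is the basis of the de-aggregation method of \cite{WZFL} and \cite{CSW}, which is the closest idea to ours. What we add is that these orthogonality relations, applied to the $N$-independent strategies of \cite{CS}, replace the whole approximation argument.

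Section 2 recalls the game. Section 3 treats the followers' response and the leader's limiting problem. Section 4 proves the main theorem. Section 5 gives examples on the rate, on (A4) and on the corrections, and Section 6 concludes.

We fix a horizon $T>0$ and a complete probability space, and augment all filtrations by the null sets. For real processes we write
$$\ip{X}{Y}:=\E\int_0^TX(t)Y(t)\,dt,\qquad \|X\|^2:=\ip{X}{X}.$$
For a filtration $\mathcal H$, the Hilbert space of $\mathcal H$-progressively measurable processes with $\|X\|<\infty$ is denoted by $L^2_{\mathcal H}$. The letter $C$ stands for constants that depend on the data but not on $N$ or on any control. Statement and equation numbers of \cite{CS} refer to its arXiv version of January 2024.

\section{Problem formulation}

Let $W_0,\dots,W_N$ be one-dimensional Brownian motions and $\xi_1,\dots,\xi_N$ real random variables. The filtration $\mathcal F^0$ is generated by $W_0$. For $1\le i\le N$, the filtration $\mathcal F^i$ is generated by $(\xi_i,W_0,W_i)$, and $\mathcal F$ is generated by all of these together. Player $0$ is the leader. The decentralized control set of player $k$ is
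$$\U_k:=L^2_{\mathcal F^k},\qquad 0\le k\le N.$$
Given a square integrable $\mathcal F^0_T$-measurable $\xi_0$, the states satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+C_0z_0+f_0]dt+z_0dW_0,& x_0(T)&=\xi_0,\\
dx_i&=[Ax_i+Bu_i+Fx_0+Gu_0+f]dt+DdW_i,& x_i(0)&=\xi_i,\quad 1\le i\le N.
\end{aligned}\right.
\end{equation}
Put $x^{(N)}:=\frac1N\sum_{i=1}^Nx_i$ and $u^N:=(u_1,\dots,u_N)$, and let $u_{-i}$ be $u^N$ with $u_i$ removed. The costs are
\begin{align}
J_0^N(u_0,u^N)&=\tfrac12\Big\{Q_0\|x_0-\Gamma_0x^{(N)}-\eta_0\|^2+R_0\|u_0\|^2+H_0x_0(0)^2\Big\},\label{J0}\\
J_i^N(u_i,u_{-i},u_0)&=\tfrac12\Big\{Q\|x_i-\Gamma x^{(N)}-\Gamma_1x_0-\eta\|^2+R\|u_i\|^2\notag\\
&\qquad\quad+2L\ip{u_i}{u_0}+H\E[x_i(T)^2]\Big\}.\label{Ji}
\end{align}
All coefficients are real constants, and $x_0(0)$ is deterministic because $\mathcal F_0^0$ is trivial. The assumptions of \cite{CS} are these.

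\vspace{1mm}
\noindent{\bf (A1)} $\xi_1,\xi_2,\dots$ are i.i.d. and square integrable, with mean $\bar\xi$.

\noindent{\bf (A2)} $W_0,\dots,W_N$ and the vector $(\xi_1,\dots,\xi_N)$ are mutually independent.

\noindent{\bf (A3)} $Q_0,H_0,Q,H\ge0$ and $R_0,R>0$.

\begin{mydef}\label{def}
A control $u_0^*\in\U_0$ and a response map $u_0\mapsto u^{N*}[u_0]\in\U_1\times\dots\times\U_N$ form an $(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium if:

(i) for each given $u_0\in\U_0$ and all $1\le i\le N$,
$$J_i^N(u_i^*[u_0],u_{-i}^*[u_0],u_0)\le\inf_{u_i\in\U_i}J_i^N(u_i,u_{-i}^*[u_0],u_0)+\epsilon_1;$$

(ii) $J_0^N(u_0^*,u^{N*}[u_0^*])\le\inf_{u_0\in\U_0}J_0^N(u_0,u^{N*}[u_0])+\epsilon_2$.
\end{mydef}

As in \cite[Definition 2.1]{CS}, the constant $\epsilon_1$ is chosen after $u_0$ is given. We shall use the following textbook result on uncoupled linear equations (\cite{PP}, \cite[Chapters 1 and 7]{YZ}).

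\begin{mylem}\label{lem:linear}
Let $\alpha,\gamma$ be continuous deterministic functions on $[0,T]$. Let $w\in\U_0$ and $x\in\mathbb R$, and let $\zeta$ be square integrable and $\mathcal F_T^0$-measurable. Then each of the equations
\begin{align*}
dX&=(\alpha X+w)dt+\gamma XdW_0,& X(0)&=x,\\
dY&=(\alpha Y+\gamma Z+w)dt+ZdW_0,& Y(T)&=\zeta,
\end{align*}
has a unique square integrable $\mathcal F^0$-adapted solution. Moreover, with $C$ depending only on $\alpha,\gamma,T$,
$$\E\sup_tX(t)^2\le C(x^2+\|w\|^2),\qquad \E\sup_tY(t)^2+\|Z\|^2\le C(\E\zeta^2+\|w\|^2).$$
\end{mylem}

Whenever we apply It\^o's formula to a product, both factors have square integrable suprema and square integrable diffusion coefficients. The resulting stochastic integrals then have mean zero, by the Burkholder--Davis--Gundy inequality.

\section{Limiting strategies}

Set $b:=B^2/R$ and $g:=G-BL/R$. The strategies of \cite{CS} are built from the scalar equations
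\begin{align}
\dot P+2AP-bP^2+Q&=0,& P(T)&=H,\label{P}\\
\dot\Pi+2A\Pi-b\Pi^2+Q(1-\Gamma)&=0,& \Pi(T)&=H,\label{Pi}
\end{align}
and from $K:=\Pi-P$. These functions are called $\bar P,\bar\Pi,\bar K$ in \cite[(4.1)--(4.3)]{CS}.

Under (A3), equation \eqref{P} is solvable on $[0,T]$. Indeed, $S(s):=P(T-s)$ satisfies $S'=(2A-bS)S+Q$ and $S(0)=H$. So $S\ge0$ by variation of constants, and then $S'\le2AS+Q$ excludes blow-up. The same argument applies to \eqref{Pi} when $\Gamma\le1$. To cover every case in which the strategies are defined, we assume only:

\vspace{1mm}
\noindent{\bf (A4)} Equation \eqref{Pi} has a solution on $[0,T]$.
\vspace{1mm}

\noindent We abbreviate $a:=A-b\Pi$ and $h:=\Pi F-Q\Gamma_1$.

\subsection{Response of the $N$ followers}

For $u_0\in\U_0$, consider
\begin{equation}\label{mf}
\left\{\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+C_0z_0+f_0]dt+z_0dW_0,& x_0(T)&=\xi_0,\\
d\phi&=-[a\phi+hx_0+\Pi gu_0+\Pi f-Q\eta]dt+VdW_0,& \phi(T)&=0,\\
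d\bar x&=[a\bar x-b\phi+Fx_0+gu_0+f]dt,& \bar x(0)&=\bar\xi.
\end{aligned}\right.
\end{equation}
Lemma \ref{lem:linear} solves these equations one after another, from top to bottom. It also shows that the number $x_0(0)$ and the processes
\begin{equation}\label{r}
r:=(1-\Gamma)\bar x-\Gamma_1x_0-\eta\in\U_0,\qquad r_0:=x_0-\Gamma_0\bar x-\eta_0\in\U_0
\end{equation}
are continuous affine functions of $u_0$.

The response of follower $i$ to $u_0$ is
\begin{equation}\label{ui}
\hat u_i=\hat u_i[u_0]:=-R^{-1}(Bp_i+Lu_0),\qquad p_i:=P\hat x_i+K\bar x+\phi,
\end{equation}
where $\hat x_i$ is the resulting state in \eqref{state}:
\begin{equation}\label{xi}
d\hat x_i=[(A-bP)\hat x_i-b(K\bar x+\phi)+Fx_0+gu_0+f]dt+DdW_i,\qquad \hat x_i(0)=\xi_i.
\end{equation}

\begin{mylem}\label{lem:orth}
Assume (A1)--(A4). The processes $e_i:=\hat x_i-\bar x$ do not depend on $u_0$ or $N$. They satisfy $e_i\in\U_i$, and
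\begin{equation}\label{orth}
\ip{e_j}{X}=0\qquad\text{for all }X\in\U_k,\quad 0\le k\le N,\quad 1\le j\le N,\quad j\ne k.
\end{equation}
In particular $\hat u_i\in\U_i$. With $\sigma:=\|e_1\|$ and $e^{(N)}:=\frac1N\sum_{j=1}^Ne_j$, we have $\|e_i\|=\sigma$ and $\|e^{(N)}\|^2=\sigma^2/N$.
\end{mylem}

\begin{proof}
Subtract the last equation of \eqref{mf} from \eqref{xi}. Since $a=A-bP-bK$, we get
\begin{equation}\label{e}
de_i=(A-bP)e_i\,dt+DdW_i,\qquad e_i(0)=\xi_i-\bar\xi.
\end{equation}
Thus the $e_j$ are identically distributed, square integrable and centered, and $e_j$ is an adapted function of $(\xi_j,W_j)$ alone. This pair is independent of $\mathcal F_T^k$ for $k\ne j$, which gives \eqref{orth}. Taking $X=e_k$ gives the value of $\|e^{(N)}\|^2$.
\end{proof}

If follower $i$ adds $v\in L^2_{\mathcal F}$ to its control, its state changes by
\begin{equation}\label{var}
\tilde x_i(t)=B\int_0^t\exp(A(t-s))\,v(s)\,ds.
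\end{equation}
By the Cauchy--Schwarz inequality, $\|\tilde x_i\|\le\kappa\|v\|$ with $\kappa:=|B|T\exp(|A|T)$.

\begin{mypro}\label{prop:follower}
Assume (A1)--(A4). For all $u_0\in\U_0$ and $v\in L^2_{\mathcal F}$,
\begin{equation}\label{foc}
\ip{R\hat u_i+Lu_0}{v}+H\E[\hat x_i(T)\tilde x_i(T)]=-Q\ip{r+e_i}{\tilde x_i}.
\end{equation}
\end{mypro}

\begin{proof}
We have $p_i=Pe_i+(\Pi\bar x+\phi)$. From \eqref{P} and \eqref{e}, and from \eqref{Pi} and \eqref{mf}, respectively,
\begin{align*}
d(Pe_i)&=-[APe_i+Qe_i]dt+PDdW_i,\\
d(\Pi\bar x+\phi)&=-[A(\Pi\bar x+\phi)+Qr]dt+VdW_0.
\end{align*}
So $p_i$ has drift $-Ap_i-Q(r+e_i)$, and $p_i(T)=H\hat x_i(T)$. Since $d\tilde x_i=(A\tilde x_i+Bv)dt$ and $\tilde x_i(0)=0$, It\^o's formula for $p_i\tilde x_i$ gives
$$H\E[\hat x_i(T)\tilde x_i(T)]=\ip{Bp_i}{v}-Q\ip{r+e_i}{\tilde x_i}.$$
Finally, $Bp_i=-(R\hat u_i+Lu_0)$ by \eqref{ui}.
\end{proof}

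\subsection{Optimal strategy of the leader in the limit}

The leader's limiting cost is
\begin{equation}\label{Jbar}
\bar J_0(u_0):=\tfrac12\big\{Q_0\|r_0\|^2+R_0\|u_0\|^2+H_0x_0(0)^2\big\}.
\end{equation}
For $u_0\in\U_0$, introduce the adjoint equations
\begin{equation}\label{adj}
\left\{\begin{aligned}
dy&=-[ay-Q_0\Gamma_0r_0]dt+\beta dW_0,& y(T)&=0,\\
d\psi&=[a\psi+by]dt,& \psi(0)&=0,\\
dy_0&=-[A_0y_0+Q_0r_0+Fy-h\psi]dt-C_0y_0dW_0,& y_0(0)&=-H_0x_0(0).
\end{aligned}\right.
\end{equation}
Lemma \ref{lem:linear} again solves them uniquely from top to bottom. The {\it Hamiltonian system} is the fully coupled FBSDE formed by \eqref{mf}, \eqref{adj} and the condition
\begin{equation}\label{stat}
\Lambda(u_0):=R_0u_0+B_0y_0+gy-\Pi g\psi=0.
\end{equation}

\begin{mythm}\label{thm:leader}
Assume (A1)--(A4). The Hamiltonian system has a unique square integrable $\mathcal F^0$-adapted solution, and its control $\hat u_0$ is the unique minimizer of $\bar J_0$ on $\U_0$.
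\end{mythm}

\begin{proof}
Replace $u_0$ by $u_0+v$ with $v\in\U_0$, and let $(\tilde x_0,\tilde z_0,\tilde\phi,\tilde V,\tilde x)$ be the increment of $(x_0,z_0,\phi,V,\bar x)$. It solves \eqref{mf} with $v$ in place of $u_0$ and with $f_0,f,\eta,\xi_0,\bar\xi$ set to zero. It\^o's formula for $\tilde x_0y_0$, $\tilde xy$ and $\tilde\phi\psi$ gives, in this order,
\begin{align*}
H_0x_0(0)\tilde x_0(0)&=\ip{B_0y_0}{v}-\ip{Q_0r_0+Fy-h\psi}{\tilde x_0},\\
0&=\ip{y}{F\tilde x_0-b\tilde\phi+gv}+Q_0\Gamma_0\ip{r_0}{\tilde x},\\
0&=\ip{by}{\tilde\phi}-\ip{\psi}{h\tilde x_0+\Pi gv}.
\end{align*}
Their sum is
$$Q_0\ip{r_0}{\tilde x_0-\Gamma_0\tilde x}+H_0x_0(0)\tilde x_0(0)=\ip{B_0y_0+gy-\Pi g\psi}{v}.$$
Expanding the squares in \eqref{Jbar}, we therefore obtain
\begin{equation}\label{expand}
\bar J_0(u_0+v)=\bar J_0(u_0)+\ip{\Lambda(u_0)}{v}+\tfrac12q(v),
\end{equation}
where $q(v):=Q_0\|\tilde x_0-\Gamma_0\tilde x\|^2+R_0\|v\|^2+H_0\tilde x_0(0)^2$.

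The quadratic form $q$ does not depend on $u_0$, and $R_0\|v\|^2\le q(v)\le C\|v\|^2$. Its polarization $q(\cdot,\cdot)$ is thus an equivalent inner product on $\U_0$. By the Riesz representation theorem, there is $\hat u_0\in\U_0$ with $\ip{\Lambda(0)}{v}=-q(\hat u_0,v)$ for all $v$. Then \eqref{expand} at $u_0=0$ reads
$$\bar J_0(v)=\bar J_0(0)-\tfrac12q(\hat u_0)+\tfrac12q(v-\hat u_0),$$
so $\hat u_0$ is the unique minimizer. By \eqref{expand} again, a control $u_0$ is a minimizer if and only if $\Lambda(u_0)=0$. Hence \eqref{stat} holds for $\hat u_0$ and for no other control. The control determines all other components of the solution.
\end{proof}

\section{Decentralized strategies and the $(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium}

We have arrived at the strategies of \cite[(4.12)]{CS}:
\begin{equation}\label{strategies}
\left\{\begin{aligned}
\hat u_0&=-R_0^{-1}[B_0y_0+gy-\Pi g\psi],\\
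\hat u_i[u_0]&=-R^{-1}[B(P\hat x_i+K\bar x+\phi)+Lu_0],\qquad 1\le i\le N.
\end{aligned}\right.
\end{equation}
The first line uses the solution of the Hamiltonian system. In the second line, $\bar x$ and $\phi$ solve \eqref{mf} for the announced $u_0$. For $u_0=\hat u_0$ they too are components of the Hamiltonian solution.

\begin{myrem}\label{rem:source}
Our Hamiltonian system is \cite[(4.4)]{CS} with three corrections.

(a) The control term in the equation for $\phi$ has the sign that it has in \cite[(3.16)]{CS} and in the matrix form \cite[(4.5)]{CS}. The display \cite[(4.4)]{CS} reverses this sign.

(b) The equation for $y$ includes the term $\beta\,dW_0$. Without it there may be no adapted solution (Example \ref{ex:beta}). A solution without this term, when one exists, is the special case $\beta=0$.

(c) The initial condition is $y_0(0)=-H_0x_0(0)$, where \cite{CS} prints a plus sign. The minus sign is the one that yields the duality identity in the proof of \cite[Theorem 3.2]{CS}. With the plus sign the equilibrium property can fail (Example \ref{ex:sign}).
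\end{myrem}

\begin{mythm}\label{thm:main}
Assume (A1)--(A4). For every $N\ge1$, the strategies \eqref{strategies} form an $(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium with
\begin{equation}\label{eps}
\epsilon_1=\frac{(Q\Gamma\kappa)^2}{2RN^2}\Big[\|r\|^2+\Big(2-\frac\Gamma N\Big)^2\sigma^2\Big]\le\frac{C(1+\|u_0\|^2)}{N^2},\qquad \epsilon_2=0,
\end{equation}
where $u_0$ is the strategy given in Definition \ref{def}(i). In particular, one may take $\epsilon_1=\epsilon_2=O(N^{-1/2})$ for each fixed $u_0$, including $u_0=\hat u_0$.
\end{mythm}

\begin{proof}
By Lemma \ref{lem:orth}, the followers' average state is $\hat x^{(N)}=\bar x+e^{(N)}$ for every $u_0\in\U_0$.

{\it The followers.} Fix $u_0$, and let follower $i$ use $\hat u_i+v$ with $v\in L^2_{\mathcal F}$. The states and controls of all other players are unchanged. Put $\theta:=1-\Gamma/N$. The tracking error in \eqref{Ji} becomes
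$$x_i-\Gamma x^{(N)}-\Gamma_1x_0-\eta=r+e_i-\Gamma e^{(N)}+\theta\tilde x_i.$$
Let $\Delta(v):=J_i^N(\hat u_i+v,\hat u_{-i},u_0)-J_i^N(\hat u_i,\hat u_{-i},u_0)$. Expanding the squares and then using \eqref{foc}, we find
\begin{equation}\label{Delta}
\begin{aligned}
\Delta(v)&=Q\theta\ip{r+e_i-\Gamma e^{(N)}}{\tilde x_i}+\ip{R\hat u_i+Lu_0}{v}+H\E[\hat x_i(T)\tilde x_i(T)]+\tfrac12q_N(v)\\
&=-\frac{Q\Gamma}{N}\Big\langle r+e_i+\theta\sum_{j=1}^Ne_j,\ \tilde x_i\Big\rangle+\tfrac12q_N(v),
\end{aligned}
\end{equation}
where $q_N(v):=Q\theta^2\|\tilde x_i\|^2+R\|v\|^2+H\E[\tilde x_i(T)^2]\ge R\|v\|^2$.

Now let $v\in\U_i$. Then $\tilde x_i\in\U_i$, so the terms with $j\ne i$ vanish by \eqref{orth}. With $\rho:=r+(1+\theta)e_i$, it follows that
$$\Delta(v)\ge-\frac{Q|\Gamma|\kappa}{N}\|\rho\|\,\|v\|+\frac R2\|v\|^2\ge-\frac{(Q\Gamma\kappa)^2}{2RN^2}\|\rho\|^2.$$
By \eqref{orth}, $\|\rho\|^2=\|r\|^2+(1+\theta)^2\sigma^2$. Also $\|r\|^2\le C(1+\|u_0\|^2)$, because $r$ is a continuous affine function of $u_0$. This proves Definition \ref{def}(i) with the stated $\epsilon_1$.

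{\it The leader.} For any $u_0\in\U_0$, the tracking error in \eqref{J0} is $r_0-\Gamma_0e^{(N)}$. Since $r_0\in\U_0$, the two terms are orthogonal by \eqref{orth}. Hence
\begin{equation}\label{exact}
J_0^N(u_0,\hat u^N[u_0])=\bar J_0(u_0)+\frac{Q_0\Gamma_0^2\sigma^2}{2N}.
\end{equation}
The last term does not depend on $u_0$, and $\hat u_0$ minimizes $\bar J_0$ by Theorem \ref{thm:leader}. So Definition \ref{def}(ii) holds with $\epsilon_2=0$.
\end{proof}

\begin{myrem}
Identity \eqref{Delta} also covers deviations that use the full information $\mathcal F$. Completing the square without discarding any $e_j$ gives, for each fixed $u_0$,
$$\inf_{v\in L^2_{\mathcal F}}\Delta(v)\ge-\frac{(Q\Gamma\kappa)^2}{2R}\Big\|\frac{r+e_i}{N}+\theta e^{(N)}\Big\|^2.$$
By Lemma \ref{lem:orth}, such a deviation gains at most $O(N^{-1})$.
\end{myrem}

\section{Examples}

The proof above does not depend on this section. The first example shows that the exponent in \eqref{eps} cannot be improved for these strategies.

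\begin{myexa}
Assume (A1)--(A4), $BQ\Gamma\ne0$ and $\sigma>0$. Let $X$ be the process \eqref{var} for $v=Be_i$. It belongs to $\U_i$, and it is centered and independent of $W_0$, so $\ip rX=0$. For $s\le t$, equation \eqref{e} gives
$$\E[e_i(t)e_i(s)]=\exp\Big(\int_s^t(A-bP(\tau))\,d\tau\Big)\E[e_i(s)^2].$$
Hence $\mu:=\ip{e_i}{X}$ is positive, and it does not depend on $N$. By \eqref{Delta} and \eqref{orth},
$$\min_{\lambda\in\mathbb R}\Delta(\lambda Be_i)=-\frac{(Q\Gamma(1+\theta)\mu)^2}{2N^2q_N(Be_i)}.$$
Here $0<q_N(Be_i)\le C$, and $1+\theta\ge1$ for $N\ge|\Gamma|$. For these $N$, a follower can therefore gain at least $cN^{-2}$, with $c>0$ independent of $N$ and $u_0$.
\end{myexa}

In the remaining examples $R=R_0=1$, and all coefficients and boundary data not mentioned are zero. Assumptions (A1)--(A3) hold in each of them.

\begin{myexa}
Let $B=Q=1$ and $\Gamma=2$. Equation \eqref{Pi} becomes $\dot\Pi=\Pi^2+1$, so $\Pi(t)=\tan(t-T)$. For $T<\pi/2$, Theorem \ref{thm:main} applies although $\Gamma>1$. For $T\ge\pi/2$, the functions $\Pi$ and $K$ blow up, and the strategies \eqref{strategies} do not exist. Thus (A4) does not follow from (A3), contrary to the remark after \cite[(4.3)]{CS}, and it must be read into the statement of \cite[Theorem 4.1]{CS}.
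\end{myexa}

\begin{myexa}\label{ex:beta}
Let $Q_0=\Gamma_0=1$ and $\xi_0=W_0(T)$. For every control, $x_0=W_0$ and $\bar x=0$. The first equation of \eqref{adj} reads $dy=W_0dt+\beta dW_0$ with $y(T)=0$. Its unique solution is $y(t)=(t-T)W_0(t)$, $\beta(t)=t-T$. So the martingale term cannot be omitted.
\end{myexa}

\begin{myexa}\label{ex:sign}
Let $T=B_0=\xi_0=1$ and $H_0=\frac12$. For every $N$, the leader's cost is $\frac12\|u_0\|^2+\frac14x_0(0)^2$. In the Hamiltonian system, $y=\psi=0$, the control $u_0=-y_0$ is constant, and $x_0(0)=1-u_0$. The condition $y_0(0)=-H_0x_0(0)$ gives $u_0=\frac13$, with cost $\frac16$. The condition $y_0(0)=H_0x_0(0)$ would give $u_0=-1$, with cost $\frac32$, and hence $\epsilon_2\ge\frac43$ for all $N$.
\end{myexa}

\section{Conclusions}

The equilibrium theorem of Cong and Shi follows from one orthogonality relation and the first-order conditions of the two limiting problems. Under (A1)--(A4), and with the corrections of Remark \ref{rem:source}, the leader's strategy is exactly optimal against the decentralized response for every $N$. For each fixed strategy of the leader, a follower gains at most $O(N^{-2})$ by a decentralized deviation.

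The argument uses the additive form of the followers' noise. If the diffusion coefficients depend on states or controls, the processes $e_i$ will in general depend on $u_0$, and \eqref{exact} need not hold. We have not treated that case.

\end{document}
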